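# The Minimax Sample Complexity of Active Preference Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preference labels for aligning language models are expensive, so a learner should choose which prompts and generations to have compared. Under the linear Bradley–Terry–Luce model, Das, Chakraborty, Pacchiano and Ray Chowdhury showed that $T$ chosen comparisons give a sub-optimality gap of $\tilde O(d\sqrt{\kappa/T})$ in every context. Here $d$ is the dimension and $\kappa$ is exponential in the reward range. They conjectured that the factor $\sqrt\kappa$ is necessary. We disprove the conjecture and determine the optimal dependence on $\kappa$. At constant confidence, for $d\gtrsim\log^4\kappa$ and $\varepsilon$ up to a constant fraction of the reward range, the number of comparisons needed for gap $\varepsilon$ is
$$\Theta\Big(\frac{d^2}{\varepsilon^2}+\frac{d^2\sqrt\kappa}{\log^3\kappa}\,e^{-\varepsilon/2}\Big),$$
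with only universal constants hidden. An explicit, computationally efficient algorithm attains this bound. In lower dimensions, we determine the first term up to constants and the second up to powers of $\log\kappa$.

## 1 Introduction

Reinforcement Learning from Human Feedback (RLHF) trains a policy from comparisons between two generations for the same prompt. Das et al. [1] model the collection of these comparisons as a contextual preference bandit. The learner chooses both the context and the pair of actions, and its final policy must be nearly optimal in every context.

Their main theorem bounds the sub-optimality gap of Active Preference Optimization (APO) by $\tilde O(S^{3/2}d\sqrt{\kappa/T})$. Here $S$ bounds the parameter norm, and the non-linearity constant $\kappa$ can be of order $e^{2S}$. Thus APO reaches gap $\varepsilon$ with $\tilde O(S^3\kappa d^2/\varepsilon^2)$ labels. Their lower bound is $\Omega(d/\sqrt T)$, and they conjecture that it can be raised to $\Omega(d\sqrt{\kappa/T})$.

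The two bounds differ by a factor that is exponential in the reward range. How much of this factor must a learner really pay? This paper answers that question.

### 1.1 Overview of Main Results

In this overview the confidence is constant and $\varepsilon\le1$. We first show that every algorithm pays a burn-in cost.

**Result 1 (Lower bound for any sampling strategy).** *If $d\gtrsim\log^3\kappa$, gap $\varepsilon$ requires $\Omega(d^2/\varepsilon^2+d^2\sqrt\kappa/\log^3\kappa)$ comparisons.*

We then give an algorithm, APO-Screen, which certifies the outcomes of one-sided comparisons without estimating their reward differences.

**Result 2 (Matching upper bound).** *If $d\gtrsim\log^4\kappa$, APO-Screen reaches gap $\varepsilon$ with $O(d^2/\varepsilon^2+d^2\sqrt\kappa/\log^3\kappa)$ comparisons.*

The burn-in is smaller in low dimension. It is governed by an explicit spherical integral $\Lambda_d$, which is of order $(\log\kappa)^{(d-1)/2}$ for fixed $d$ and of order $\sqrt\kappa$ for $d\ge\log^2\kappa$.

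**Result 3 (Low dimension).** *For $2\le d\lesssim\log^4\kappa$, the sample complexity is $\Theta(d^2/\varepsilon^2)+\Lambda_d(\log\kappa)^{\pm O(1)}$.*

### 1.2 Comparison with Prior Work

Li et al. [2] obtain the rate of [1] with constant computation per round. Other works move the exponential dependence into a lower-order term, for regret or for the gap averaged over contexts [3, 4, 5]. For example, the main bound of Lee, Yi and Oh [3], specialized to pairs, is $\tilde O(d/\sqrt T+e^{O(S)}d^2/T)$, where $\tilde O$ hides logarithms and powers of $S$. The observation that $\kappa$ can leave the leading term belongs to these works. Our leading term also has no logarithms and no dependence on $S$, and our main contribution is the exact order of the remaining term.

Zhao and Jun [6], building on Jun et al. [7], identify the preferred action in every pair with an instance-dependent guarantee. Both algorithms start with a warm-up whose worst-case length is $\tilde O(\kappa d^2)$. Our burn-in is of order $\sqrt\kappa\,d^2/\log^3\kappa$, and it does not depend on the number of contexts or actions.

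Exponential lower bounds are known for logistic bandits [7, 8] and for the eluder dimension [9], where the curvature at half the norm bound already appears. We borrow from this literature the idea of hiding one exceptional vector among many nearly orthogonal ones. Following the information gained along a learner's trajectory is in the spirit of Rajaraman et al. [10]. We are not aware of earlier matching bounds on the burn-in for the problem of [1].

Several components of our algorithm are known:

- Selecting comparisons by a design-matrix bonus is as in [1].
- The last stage follows the phased design-and-elimination pattern of [6, 7, 11].
- The anchor update is a fixed-step version of Gilbert's minimum-norm iteration [12].
- Choosing a vertex of maximum out-degree under imprecise comparisons is as in [13].

The new ingredients are the certificate in Lemma 1, the search in Lemma 5, and the treatment of adaptivity in Theorem 2.

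## 2 Problem Setup

The learner knows finite sets $\mathcal X$ of contexts and $\mathcal A$ of actions, and a feature map $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$. Rewards are $r^*(x,a)=\phi(x,a)^\top\theta^*$ with $\theta^*$ unknown. Let
$$\mathcal Z=\{\phi(x,a)-\phi(x,a'):x\in\mathcal X,\ a,a'\in\mathcal A\}.$$
A query at $z\in\mathcal Z$ returns an independent $\mathrm{Ber}(\sigma(z^\top\theta^*))$ label, where $\sigma(t)=1/(1+e^{-t})$. We call $z^\top\theta^*$ the *logit* of $z$, and we call the label $0$ an *upset*.

**Assumption 1 (Boundedness).** Every $z\in\mathcal Z$ has $\|z\|\le1$, and $\|\theta^*\|\le B$ for a known $B\ge1$.

The non-linearity constant is $\kappa=1/\dot\sigma(B)\in[e^B,4e^B]$.

**Performance measure.** A policy $\pi_T$ returned after $T$ queries has gap
$$R(T)=\max_{x\in\mathcal X}\max_{a\in\mathcal A}\{r^*(x,a)-r^*(x,\pi_T(x))\}.$$
Let $N(\varepsilon,\delta)$ be the least budget $T$ with which some algorithm achieves $R(T)\le\varepsilon$ with probability at least $1-\delta$ on every instance satisfying Assumption 1.

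Every policy has gap at most $B$. Throughout, we assume $0<\varepsilon\le B/8$ and $0<\delta\le1/8$. The symbols $c,C,C_0,C_1$ denote positive universal constants, and $c,C$ may change from line to line.

**Remark 1.** The model of [1] has $\|\phi\|\le1$, $\|\theta^*\|\le S$ and $\theta^*\perp\mathbf 1$. Projecting the features onto $\mathbf 1^\perp$ and rescaling gives Assumption 1 in dimension $d-1$ with the same $\kappa$ (enlarge $B$ to $1$ if needed). Conversely, our hard instances have $\|\phi\|\le 1$, so they embed in that model with $S=B$ and one more dimension.

## 3 Lower Bounds

The first bound is essentially known. Its $d^2$ term is the hypercube argument of [1], rescaled to satisfy Assumption 1. The proof is in Appendix A.

**Theorem 1 (Estimation cost).** $N(\varepsilon,\delta)\ge c\,d(d+\log(1/\delta))/\varepsilon^2$.

The second bound gives the cost of non-linearity.

**Theorem 2 (Burn-in cost).** *If $d\ge B^3$, then $N(\varepsilon,\delta)\ge c\,d^2e^{(B-\varepsilon)/2}/B^3$.*

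*Proof (Sketch).* Put $\beta=(B-\varepsilon)/2-1$ and $s=(B+\varepsilon)/2$. For $u\in\mathbb R^{d-1}$, define
$$z(u)=B^{-1/2}(\sqrt\beta,\sqrt s\,u),\qquad\theta(u)=B^{1/2}(\sqrt\beta,-\sqrt s\,u),\qquad z(u')^\top\theta(u)=\beta-s\langle u',u\rangle.\tag{1}$$
Take about $e^{d/B}$ random vectors $u_i$ of norm close to $1$, one for each context. Under $\theta(u_j)$, the first action is better in every context except $j$. Finding $j$ takes about $d/B$ nats of information. A typical query yields about $e^{-\beta}B^2/d$ nats, and the ratio is the claimed bound.

The difficulty is that an adaptive learner might find contexts correlated with $u_j$, which are exponentially more informative. We rule this out by following the posterior mean under a Gaussian prior, and then transfer the conclusion to the finite family. Details are in Appendix B. ∎

## 4 Our Approach: Active Preference Optimization with Screening

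Estimating a logit of size $h$ takes about $e^h$ queries. To stay within a budget of order $\sqrt\kappa$, we must therefore settle comparisons with logits above $B/2$ without estimating those logits. Set
$$\eta=\tfrac1{100},\quad\varepsilon_0=\max\{\varepsilon-1,0\},\quad\varepsilon_1=\tfrac12\min\{\varepsilon,1\},\quad b=\tfrac{B-\varepsilon_0}2,\quad k=C_0\Big(\frac d{B^3}+B+\log\frac1\delta\Big).$$
Then $\varepsilon_0+2\varepsilon_1=\varepsilon$ and $b\ge7B/16$. Let $J=\lceil\log B\rceil$ if $B\ge10^8$, and let $J=-1$ otherwise.

The routine $\mathrm{Est}(z,h,k')$ makes $\lceil k'/\dot\sigma(h)\rceil$ fresh queries at $z$. It applies $\sigma^{-1}$ to the mean label and clips the result to $[-h,h]$.

For a list $D$ of vectors, possibly with repetitions, let $V_D=I+\sum_{z\in D}zz^\top$. We say that $D$ *covers* $z$ if $\|z\|_{V_D^{-1}}\le\eta$. We say that a vector $g$, called an anchor, *clears* $z$ if $z^\top g\ge\|g\|^2-1/B$.

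> **Algorithm 1: Scan$(U,h)$**
>
> Start with $D$ empty and $g$ undefined. An undefined anchor clears nothing.
>
> While there is $z\in U$ such that $D$ does not cover $z$ and $g$ clears no element of $\{z,-z\}\cap U$:
> 1. Compute $y=\mathrm{Est}(z,h+3,k)$.
> 2. If $|y|\le h+1$, append $z$ to $D$.
> 3. Otherwise put $z'=\mathrm{sign}(y)z$. Set $g\gets z'$ if $g$ is undefined, and $g\gets g+(z'-g)/(4B)$ if it is defined.
>
> Return $(D,g)$.

The main algorithm *accepts* a vector $\phi(x,a)-\phi(x,a')$ when it concludes that $a$ is not much worse than $a'$.

> **Algorithm 2: APO-Screen**
>
> **Stage 1 (screen).** Let $(D_*,g_*)=\mathrm{Scan}(\mathcal Z,b-J)$. Let $U_0$ be the set of vectors in $\mathcal Z$ cleared by $g_*$. Set $D=D_*$.
>
> **Stage 2 (search).** Skip this stage if $J=-1$ or $U_0=\emptyset$. For $j=0,\dots,J$, with $h_j=b+1-j$:
> 1. Let $D_j$ be the list returned by $\mathrm{Scan}(U_j,h_j)$. If $j=J$, append $D_J$ to $D$ and end the stage.
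> 2. Compute $y_z=\mathrm{Est}(z,h_j+3,(j+1)k)$ for each entry $z$ of $D_j$.
> 3. Set $\theta_j=V_{D_j}^{-1}(Bg_*+\sum_z y_zz)$ and $U_{j+1}=\{z\in U_0:z^\top\theta_j\le3\eta B\}$.
>
> **Stage 3 (refine).** Compute $y_z=\mathrm{Est}(z,b-J+3,Bk)$ for each entry $z$ of $D$. Set
> $$\hat\theta=V_D^{-1}\textstyle\sum_zy_zz,\quad A=4\eta^2V_D,\quad W=\{z\in\mathcal Z:\|z\|_{A^{-1}}\le1\},\quad w=B/32.$$
> Accept all of $U_0\setminus W$. Then run the *halving loop*. While $w>\varepsilon_1$:
> 1. Accept each $z\in W$ with $z^\top\hat\theta>w$, and delete $\pm z$ from $W$.
> 2. Set $V=A$. While some $z\in W$ has $\|z\|_{V^{-1}}>\eta$, select it and add $zz^\top$ to $V$.
> 3. For each selection, compute $y_z=\mathrm{Est}\big(z,2w,C_0w^{-2}(d+\log\frac{4w}{\delta\varepsilon_1})\big)$.
> 4. Set $\hat\theta\gets V^{-1}(A\hat\theta+\sum_zy_zz)$, then $A\gets\eta^2V$ and $w\gets w/2$.
>
> On exit, accept each $z\in W$ with $z^\top\hat\theta\ge0$.
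>
> **Output.** For each $x$, form a tournament on $\mathcal A$ in which $a\to a'$ only if $\phi(x,a)-\phi(x,a')$ is accepted. Let $\pi_T(x)$ be an action of maximum out-degree.

To make the budget deterministic, the algorithm aborts with an arbitrary policy if a call to Scan exceeds $C_1d+4B^2+1$ iterations, with $C_1$ from Lemma 9.

### 4.1 Suboptimality Gap of APO-Screen

**Theorem 3 (Guarantee for APO-Screen).** *Let Assumption 1 hold and let $C_0$ be large enough. For every $d$, APO-Screen has gap at most $\varepsilon$ with probability at least $1-\delta$, and it makes at most*
$$C\,\frac{d(d+\log(1/\delta))}{\varepsilon^2}+C\,e^{(B-\varepsilon)/2}(d+B^2)\Big(\frac d{B^3}+B+\log\frac1\delta\Big)$$
*queries. Apart from counting labels, it uses a number of arithmetic operations polynomial in $|\mathcal X|$, $|\mathcal A|$, $d$, $B$ and $\log(B/\varepsilon)$.*

Combining Theorems 1–3 gives the minimax rate.

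**Corollary 1.** *If $d\ge B^4$ and $\log(1/\delta)\le3d/B^3$, then*
$$N(\varepsilon,\delta)=\Theta\Big(\frac{d^2}{\varepsilon^2}+\frac{d^2\sqrt\kappa}{\log^3\kappa}\,e^{-\varepsilon/2}\Big).$$

**Dependence on $\kappa$.** At $T=\kappa d^2$, the lower bound conjectured in [1] is a constant. For large $\kappa$, Theorem 3 with $\delta=1/\kappa$ instead gives expected gap $O(\sqrt{(\log\kappa)/\kappa})$, so the conjecture is false.

One may still ask for the best guarantee of the form $f(\kappa)\,d/\sqrt T$. For $d\ge B^4$, Corollary 1 gives
$$\sup_{\varepsilon\le B/8}\frac{\varepsilon\sqrt{N(\varepsilon,1/8)}}d=\Theta\Big(\frac{\kappa^{1/4}}{\log^{3/2}\kappa}\Big).$$
The correct exponent in that form is therefore $1/4$, and the factor disappears after the burn-in.

*Proof of Theorem 3 (Sketch).* Write $v=\theta^*/B$ and $p_z=(z+v)/2$. Call $z$ *bad* if $z^\top\theta^*<-\varepsilon_0$. The argument rests on the following inequality.

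**Lemma 1 (Certificate).** *If $\|z\|\le1$ and $g^\top\theta^*\ge h$, then*
$$B\|g-p_z\|^2\le\frac{B+z^\top\theta^*}2-h+B(\|g\|^2-g^\top z).\tag{2}$$
*In particular, if $z$ is bad and $g$ clears it, then $B\|g-p_z\|^2<b-h+1$.*

*Proof.* Expand $\|g-p_z\|^2=\|g\|^2-g^\top z-g^\top v+\|p_z\|^2$, and use $\|p_z\|^2\le(1+z^\top v)/2$. ∎

So an anchor at level $b+1$ never clears a bad vector, which explains the factor $\sqrt\kappa$. However, estimating $O(d)$ logits accurately enough at that level would cost $d^2e^b/B^2$, a factor $B$ too much.

Stage 1 therefore screens at the cheaper level $b-J$. Bad vectors may survive, but Lemma 1 confines them to one small ball. Fix one of them, $z^\circ$. Each round of Stage 2 pushes the convex hull of the candidates away from $p_{z^\circ}$. By Lemma 1, the next scan can then use a level lower by one and still cover $z^\circ$. The costs decrease geometrically, and the last list nearly covers the whole ball. Stage 3 then deals only with small logits. Details are in Appendix C. ∎

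### 4.2 Generalization to Low Dimension

For $\omega$ uniform on the unit sphere of $\mathbb R^d$, define
$$\Lambda_d=\big(\mathbb E\,e^{-B(1-\omega_1)/2}\big)^{-1}.$$
We have $e^{B/2-B^2/(8d)}\le\Lambda_d\le e^{B/2}$. For fixed $d$, Laplace's method gives $\Lambda_d=\Theta(B^{(d-1)/2})$.

**Theorem 4 (All dimensions).** *For $d\ge2$, $B\ge3$ and $\varepsilon\le1$,*
$$c\Big(\frac{d(d+\log\frac1\delta)}{\varepsilon^2}+\frac{\Lambda_d}B\Big)\le N(\varepsilon,\delta)\le C\Big(\frac{d(d+\log\frac1\delta)}{\varepsilon^2}+\Lambda_d(d+B)^2\log^3\frac{dB}\delta\Big).$$

For constant $\delta$ and $d<B^4$, the two burn-in terms differ by at most a fixed power of $\log\kappa$. The upper bound replaces screening by a search for upsets, and we do not claim that this variant is computationally efficient. The proof is in Appendix D.

## 5 Conclusion

We determined the minimax sample complexity of active preference optimization up to universal constants when $d\gtrsim\log^4\kappa$. Non-linearity costs an additive burn-in of order $d^2\sqrt\kappa/\log^3\kappa$, after which the gap is of order $d/\sqrt T$.

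The results are theoretical, and our constants are large. In particular, Stage 2 serves only to obtain the exact power of $\log\kappa$. The exact polylogarithmic factor in low dimension remains open, as does the burn-in at very small $\delta$.

## Appendix A. Proof of Theorem 1

Write $\mathrm{kl}$ for the Bernoulli relative entropy. We use the chain rule and the bound $\mathrm{kl}(\sigma(t),\sigma(t'))\le(t-t')^2/8$.

**The $d^2$ term.** Take one context, $\mathcal A=\{\pm1\}^d$ and $\phi(a)=a/(2\sqrt d)$. Let $\theta^*=8\varepsilon a^*/\sqrt d$ with $a^*$ uniform on $\mathcal A$. The gap is $8\varepsilon F$, where $F$ is the fraction of coordinates in which the output differs from $a^*$.

Flipping one coordinate of $a^*$ changes every logit by at most $16\varepsilon/d$. If $T\le d^2/(64\varepsilon^2)$, the two laws of the transcript have relative entropy at most $1/2$. Their total variation distance is then at most $1/2$ by Pinsker's inequality. Hence $\mathbb EF\ge1/4$, and so $\mathbb P(F>1/8)\ge1/7>\delta$.

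**The confidence term.** Take $d$ contexts with $\phi(i,1)=e_i$ and $\phi(i,2)=0$. Under $\theta^*=0$, some context $i$ is queried at most $T/d$ times in expectation. Some action is output there with probability at least $1/2$. Under one of the parameters $\pm2\varepsilon e_i$, this action has gap $2\varepsilon$. For a correct algorithm, data processing gives
$$\frac Td\cdot\frac{\varepsilon^2}2\ge\mathrm{kl}(\tfrac12,\delta)\ge\tfrac12\log\tfrac1{4\delta}\ge\tfrac16\log\tfrac1\delta.\qquad∎$$

## Appendix B. Proof of Theorem 2

For bounded $B$ the claim follows from Theorem 1, so assume that $B$ exceeds a large universal constant. Below, $o(1)$ refers to $B\to\infty$, uniformly in $d\ge B^3$ and $\varepsilon\le B/8$. With $\beta$ and $s$ as in (1), set
$$n=d-1,\quad L=\frac nB,\quad M=\lceil e^L\rceil,\quad\gamma=\mathcal N(0,I_n/n),\quad T=\Big\lfloor\frac{n^2e^\beta}{3200e^7B^3}\Big\rfloor.$$
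We show that $T$ queries do not suffice. Since $n/B^2\ge B-1$, we have
$$\log T\le B/2+2\log n\le n/B^2=L/B.\tag{3}$$

Call $u\in\mathbb R^n$ *regular* if $|\|u\|^2-1|\le1/B$. By Chebyshev's inequality, $u\sim\gamma$ is regular with probability at least $1-2B^2/n=1-o(1)$.

Given $u_1,\dots,u_M$, a *transcript* is a sequence $H=(i_t,y_t)_{t\le T}\in([M]\times\{0,1\})^T$. Let $P_H(u)$ be the probability, under $\theta(u)$, that the queries $z(u_{i_t})$ return the labels $y_t$. Define
$$\bar P_H=\int P_H\,d\gamma,\qquad\ell_H=P_H/\bar P_H,\qquad f_H(u)=\ell_H(u)\,\mathbf 1\{u\text{ regular},\ \ell_H(u)\le M^{1/4}\}.$$

**Lemma 2.** *There are $u_1,\dots,u_M\in\mathbb R^n$, with $u_1$ regular, such that:*

*(a) $\langle u_i,u_j\rangle\le1/4$ whenever $i\ne j$ and both vectors are regular;*

*(b) if $\|w\|\le B^{-1/2}$, fewer than $\lceil B\rceil$ indices $i$ have $\langle u_i,w\rangle>3/B$;*

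*(c) $M^{-1}\sum_jf_H(u_j)\ge\int f_H\,d\gamma-1/10$ for every transcript $H$.*

*Proof.* Draw the $u_i$ independently from $\gamma$. We show that each property fails with probability $o(1)$.

(a) Given a regular $u_i$, the inner product is a centred Gaussian with variance at most $2/n$. The failure probability is at most $M^2e^{-n/64}=o(1)$.

(b) Let $K=\lceil B\rceil$. If (b) fails, the average of some $K$ of the vectors has norm above $3B^{-1/2}$. A fixed such average has law $\mathcal N(0,I_n/(nK))$ and expected norm at most $B^{-1/2}$. Gaussian concentration bounds the failure probability by $M^Ke^{-2KL}=o(1)$.

(c) Fix $H$ and condition on the at most $T$ vectors that it names. This fixes $f_H$, which takes values in $[0,M^{1/4}]$. By (3), $T\le M/20$. By Hoeffding's inequality, the average of $f_H$ over the other vectors is at least $\int f_H\,d\gamma-1/20$, except with probability $e^{-\sqrt M/400}$. Since $\int f_H\,d\gamma\le1$, this implies the claim for $H$. Finally, (3) gives $(2M)^Te^{-\sqrt M/400}=o(1)$. ∎

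**The instance.** Fix these vectors. The contexts are the indices $i$ with $u_i$ regular, and the features are $\phi(i,1)=z(u_i)$ and $\phi(i,2)=0$. The candidate parameters are $\theta(u_j)$ for contexts $j$. Assumption 1 holds because $\beta+s(1+1/B)\le B$.

Under $\theta(u_j)$, context $j$ has logit at most $\beta-s(1-1/B)<-\varepsilon$. Every other context has logit at least $\beta-s/4\ge19B/64-1>\varepsilon$. Hence a policy with gap at most $\varepsilon$ identifies $j$.

Comparing an action with itself gives only a fair coin, and reversing a pair only flips the label. So we may assume that the learner makes exactly $T$ queries of the form $z(u_i)$. Fix its random seed. Let $Q$ be the joint law of $(u,H)$ when $u\sim\gamma$ and the learner receives labels generated by $\theta(u)$.

**Lemma 3.** $Q(u\text{ regular},\ \ell_H(u)\le M^{1/4})\ge3/4$.

*Proof.* Let $\mu_t$ be the posterior of $u$ after $t$ queries, and let $m_t$ be its mean. The likelihood is log-concave, so Lemma 11 applies to $\mu_t$. The sequence $m_t$ is a martingale with $m_0=0$. The log-likelihood of one label is $\sqrt2B$-Lipschitz. Hence Lemma 11(c) gives, for every context $i$,
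$$|\langle u_i,m_{t+1}-m_t\rangle|\le2B/n\le1/B.\tag{4}$$

Let $\tau$ be the first $t\le T$ at which one of the following holds, with $\tau=\infty$ if there is no such time:

- (i) $\langle u_i,m_t\rangle>7/B$ for some context $i$;
- (ii) $\|m_t\|>B^{-1/2}$.

*Step 1: stopping through (i) is unlikely.* Suppose (i) holds at $\tau$ for context $i$. By (4), there is $t<\tau$ with $\langle u_i,m_t\rangle\in(3/B,4/B]$ and $\|m_t\|\le B^{-1/2}$. For each $t$, the contexts with this property are determined by the first $t$ labels. By Lemma 2(b), there are fewer than $\lceil B\rceil$ of them.

For any one of them, Doob's inequality, Jensen's inequality and Lemma 11(b) give
$$Q\Big(\max_{t'\ge t}\langle u_i,m_{t'}-m_t\rangle>\tfrac3B\ \Big|\ y_1,\dots,y_t\Big)\le\inf_{\lambda>0}e^{-3\lambda/B+\lambda^2/n}=e^{-9n/(4B^2)}.$$
By (3), the total probability is at most $T\lceil B\rceil e^{-9n/(4B^2)}=o(1)$.

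*Step 2: queries before $\tau$ carry little information.* Let $t<\min\{\tau,T\}$, and let $i$ be the next context queried. Its upset probability is $q(u)=\sigma(x+X)$, where
$$x=-\beta+s\langle u_i,m_t\rangle\le7-\beta,\qquad X=s\langle u_i,u-m_t\rangle.$$
Lemma 11(b) gives $\mathbb E_{\mu_t}e^{2|X|}\le2e^{4B^2/n}\le4$. We also have $e^{-|X|}\le q/\sigma(x)\le e^{|X|}$. Hence $\bar q=\mathbb E_{\mu_t}q$ satisfies $\sigma(x)/2\le\bar q\le2\sigma(x)\le1/2$.

Since $\|\nabla q\|\le\sqrt2Bq$, Lemma 11(a) gives $\mathrm{Var}_{\mu_t}(q)\le8B^2\sigma(x)^2/n$. The information in the next label is therefore
$$\mathbb E_{\mu_t}\mathrm{kl}(q,\bar q)\le\frac{\mathrm{Var}_{\mu_t}(q)}{\bar q(1-\bar q)}\le\frac{32e^{7-\beta}B^2}n.$$
Write $\nu=\mu_{\min\{\tau,T\}}$. By the chain rule and the choice of $T$,
$$\mathbb E_Q\,\mathrm{KL}(\nu\|\gamma)\le L/100.\tag{5}$$

*Step 3: conclusion.* The variational formula for relative entropy, applied to linear functions, gives $\mathrm{KL}(\mu_t\|\gamma)\ge n\|m_t\|^2/2$. By (5) and Markov's inequality, stopping through (ii) has probability at most $1/50$.

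Let $\ell=d\nu/d\gamma$, which equals $\ell_H$ when $\tau=\infty$. Since $x\log(1/x)\le1/e$, (5) gives $\mathbb E_Q(\log\ell(u))_+\le L/100+1$. Therefore $Q(\ell(u)>M^{1/4})\le1/25+4/L$.

The probabilities of all excluded events, including irregular $u$, sum to at most $3/50+o(1)\le1/4$. ∎

*Proof of Theorem 2.* Let $\hat\jmath(H)$ be the learner's guess of $j$. In the sums below, $H$ ranges over the transcripts that the learner can produce, so $\sum_H\bar P_H=1$. Lemmas 2(c) and 3 give
$$\begin{aligned}\frac1M\sum_{j\text{ a context}}\mathbb P_{\theta(u_j)}(\hat\jmath\ne j)&\ge\sum_H\bar P_H\Big(\frac1M\sum_{j=1}^Mf_H(u_j)-M^{-3/4}\Big)\\&\ge Q(u\text{ regular},\ \ell_H(u)\le M^{1/4})-\tfrac1{10}-M^{-3/4}\ \ge\ \tfrac12.\end{aligned}$$
Average over the seed. For some $j$, the learner then fails under $\theta(u_j)$ with probability at least $1/2$. Thus $N(\varepsilon,\delta)\ge T+1$. ∎

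## Appendix C. Proof of Theorem 3

Call an estimate *accurate* if it is within $1$ of the clipped true logit. The calls to Scan make at most $(J+2)(C_1d+4B^2+2)$ estimates. By Lemma 8(a), each is inaccurate with conditional probability at most $2e^{-k/2}$. Since $\log d\le d/B^3+3\log B$, all of them are accurate with probability at least $1-\delta/4$.

We work on this event. Each later probability bound concerns fresh estimates. It is applied conditionally on a history in which nothing has failed so far.

**Lemma 4 (Scan).** *Let $h>0$. Suppose that $U=-U$, or that every vector in $U$ has logit above $-h$. Then $\mathrm{Scan}(U,h)$ is not aborted, and its output satisfies:*

*(a) $|D|\le C_1d$, and $|z^\top\theta^*|\le h+2$ for all $z\in D$;*

*(b) if $g$ is defined, then $g\in\mathrm{conv}\,U$ and $g^\top\theta^*\ge h$;*

*(c) for every $z\in U$, either $D$ covers $z$ or $g$ clears an element of $\{z,-z\}\cap U$.*

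*Proof.* Part (a) follows from accuracy and Lemma 9. Part (c) is the stopping condition.

In step 3, accuracy gives $z'^\top\theta^*\ge h$. Under either hypothesis it follows that $z'\in U$, which proves (b). Moreover, $g$ does not clear $z'$, so
$$\Big\|g+\frac{z'-g}{4B}\Big\|^2\le\|g\|^2-\frac1{2B^2}+\frac4{16B^2}=\|g\|^2-\frac1{4B^2}.$$
Hence step 3 occurs at most $4B^2+1$ times. ∎

Lemma 4 applies to Stage 1 because $\mathcal Z=-\mathcal Z$. If $g_*$ is defined, then $g_*^\top\theta^*\ge b-J$, and so
$$B\|g_*\|^2\ge(b-J)^2/B>J+2.\tag{6}$$
For $J=-1$, the last inequality follows from $(b+1)^2\ge4b\ge7B/4$. For $B\ge10^8$, it follows from $J+1\le10^{-6}B$. In particular $\|g_*\|^2>1/B$, so $U_0$ never contains both $z$ and $-z$.

**Lemma 5 (Search).** *Except with probability $\delta/8$, every bad $z\in U_0$ satisfies $\|z\|_{V_D^{-1}}\le2\eta$ at the start of Stage 3.*

*Proof.* By Lemma 1, every bad $z\in U_0$ satisfies $B\|g_*-p_z\|^2<J+1$. If $J=-1$, there is no such $z$. So assume that $B\ge10^8$ and that a bad vector exists in $U_0$. Then
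$$\|g_*-p_z\|\le10^{-3}\quad\text{for every bad }z\in U_0.\tag{7}$$
Let $z^\circ$ be the first bad element of $U_0$ in a fixed ordering, and write $p=p_{z^\circ}$. Both are determined before Stage 2 begins.

By (2), every $z\in U_0$ has logit at least $2(b-J)-2-B=-\varepsilon_0-2J-2$. This exceeds $-h_j$ for all $j\le J$, so Lemma 4 applies to every scan in Stage 2.

We prove by induction on $j$ that
$$z^\circ\in U_j\qquad\text{and}\qquad B\,\mathrm{dist}(p,\mathrm{conv}\,U_j)^2\ge j.\tag{8}$$
This is trivial for $j=0$. Suppose it holds for $j$.

*The list $D_j$ covers $z^\circ$.* Otherwise, since $-z^\circ\notin U_j$, the anchor $g$ of this scan clears $z^\circ$. Lemma 1 then gives $B\|g-p\|^2<b-h_j+1=j$. Since $g\in\mathrm{conv}\,U_j$, this contradicts (8).

*The noiseless part of $\theta_j$.* Now let $j<J$. Let $Z$ be the matrix whose rows are the entries of $D_j$. Put $V=I+Z^\top Z$ and $\xi=y-Z\theta^*$. Then
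$$\theta_j=B\bar v+V^{-1}Z^\top\xi,\qquad\bar v=v+V^{-1}(g_*-v).$$
We have $\|\bar v\|\le3$ and $\|V^{-1}Z^\top\|\le1$. Since $z^\circ$ is bad and covered, $z^{\circ\top}\bar v\le\eta\|g_*-v\|\le2\eta$. On the other hand, (7) gives
$$\begin{aligned}p^\top\bar v&=p^\top v+\tfrac14\big(\|z^\circ\|_{V^{-1}}^2-\|v\|_{V^{-1}}^2\big)+p^\top V^{-1}(g_*-p)\\&\ge\Big(\frac{b-J}B-10^{-3}\Big)-\frac14-10^{-3}\ \ge\ 0.18.\end{aligned}$$

*The noise.* The entries of $D_j$ have logits at most $h_j+2$ in absolute value, and the clipping level is $h_j+3$. Apply Lemma 8(b), and apply Lemma 8(c) with the fixed weights $ZV^{-1}z^\circ$ and $ZV^{-1}p$. Give each application failure probability $\delta'=\delta/(24J)$.

We have $k\ge C_0d/B^3$, $k\ge2C_0\sqrt d/B$ and $k\ge cC_0\log(1/\delta')$. For $C_0$ large, we obtain
$$\|\xi\|\le\frac{B^{3/2}}{20\sqrt{j+1}},\qquad|z^{\circ\top}V^{-1}Z^\top\xi|\le\eta B,\qquad|p^\top V^{-1}Z^\top\xi|\le\eta B.$$

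*The inductive step.* It follows that $z^{\circ\top}\theta_j\le3\eta B$, so $z^\circ\in U_{j+1}$. Also $p^\top\theta_j\ge0.17B$, whereas $z^\top\theta_j\le0.03B$ on $\mathrm{conv}\,U_{j+1}$. Finally, $j+1\le10^{-6}B$ gives
$$\|\theta_j\|\le3B+\|\xi\|\le\frac{B^{3/2}}{10\sqrt{j+1}}.$$
Hence $\mathrm{dist}(p,\mathrm{conv}\,U_{j+1})\ge0.14B/\|\theta_j\|\ge\sqrt{(j+1)/B}$, which is (8) for $j+1$.

Thus (8) holds at $J$, and $D_J$ covers $z^\circ$. By (7), every bad $z\in U_0$ has $\|z-z^\circ\|=2\|p_z-p\|\le\eta$. Since $V_D\succeq V_{D_J}\succeq I$, the triangle inequality finishes the proof. ∎

**Lemma 6 (Halving loop).** *Suppose the loop starts at $w=w_0$ with a symmetric set $W$ and*
$$\|\hat\theta-\theta^*\|_A\le w,\qquad\|z\|_{A^{-1}}\le1\ \text{ for all }z\in W.\tag{9}$$
*For each $z$ in the initial $W$, the loop accepts $z$ or $-z$. Except with probability $\delta/2$, every vector that it accepts has logit at least $-\varepsilon_1$. It makes at most $Cd(d+\log(1/\delta))(\varepsilon_1^{-2}+e^{4w_0})$ queries.*

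*Proof.* The first claim holds by construction. Under (9), $|z^\top(\hat\theta-\theta^*)|\le w$ on $W$. So step 1 accepts only vectors with positive logit, and it leaves only logits in $[-2w,2w]$.

Step 2 makes at most $C_1d$ selections, by Lemma 9. By Lemma 8(b), their errors satisfy $\|\xi\|\le w$, except with probability $\delta\varepsilon_1/(4w)$. Lemma 10 then bounds the $V$-norm error of the new estimate by $\sqrt2w$. Since $\sqrt2\eta\le1/2$, step 4 restores (9).

The failure probabilities sum to at most $\delta/2$. On exit $w\le\varepsilon_1$, so (9) justifies the last acceptances.

A call to $\mathrm{Est}(z,h,k')$ costs at most $4k'e^h+1$ queries. Since $e^{2w}\ge w^2$, the loop costs at most
$$Cd\big(d+\log\tfrac1\delta\big)\sum_we^{2w}w^{-2}\log(4w/\varepsilon_1).$$
The terms with $w\le1$ sum to $O(\varepsilon_1^{-2})$. The other terms sum to $O(e^{2w_0}/\varepsilon_1)=O(e^{4w_0}+\varepsilon_1^{-2})$. ∎

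*Proof of Theorem 3.* **Initialization of Stage 3.** The list $D$ has at most $2C_1d$ entries, with logits at most $b-J+3$ in absolute value. By Lemma 8(b), the first estimates of Stage 3 have $\|\xi\|\le B$, except with probability $\delta/8$. Lemma 10 gives $\|\hat\theta-\theta^*\|_A\le2\sqrt2\eta B\le B/32$, so (9) holds. All failure probabilities together sum to at most $\delta$.

**Accepted vectors.** Let $W$ denote the initial set of Stage 3. A vector $z\notin W$ is not covered by $D_*$, so $z$ or $-z$ lies in $U_0\setminus W$. Together with Lemma 6, this shows that the tournaments exist. Vectors in $U_0\setminus W$ have logit at least $-\varepsilon_0$, by Lemma 5. All other accepted vectors have logit at least $-\varepsilon_1$.

**The gap.** A vertex of maximum out-degree reaches every other vertex in at most two steps, since a vertex not so reached would have larger out-degree. Take such a path from $\pi_T(x)$ to an optimal action. The gap at $x$ is minus the sum of the logits along the path.

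If at most one edge of the path lies in $U_0\setminus W$, the gap is at most $\varepsilon_0+2\varepsilon_1=\varepsilon$. Otherwise the path has two edges $z_1,z_2\in U_0$, and $z=z_1+z_2$ belongs to $\mathcal Z$. We have $B(\|g_*\|^2-g_*^\top z)\le2-B\|g_*\|^2$. If $z$ were bad, (2) would give $0<J+2-B\|g_*\|^2$, contrary to (6). So the gap is at most $\varepsilon_0$ in this case.

**Cost.** The following bounds hold on every run. Stages 1 and 2 cost at most
$$C(d+B^2)k\Big(e^{b-J}+\sum_{j\ge0}(j+1)e^{b-j}\Big)\le C(d+B^2)ke^b.$$
The first estimates of Stage 3 cost at most $CdBke^{b-J}\le Cdke^b$, because $Be^{-J}$ is bounded by a universal constant.

The loop costs at most $Cd(d+\log(1/\delta))(\varepsilon^{-2}+e^{B/8})$. Since $e^{B/8}\le Ce^b/B^3$, the second part is at most $Cdke^b$. Using $e^b\le\sqrt e\,e^{(B-\varepsilon)/2}$ gives the stated bound.

Finally, there are polynomially many iterations. Each needs one pass through $\mathcal Z$ and operations on $d\times d$ matrices. ∎

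## Appendix D. Generalization to Low Dimension: Proof of Theorem 4

### D.1 Lower Bound

Let $K(u,u')=e^{-B(1-\langle u,u'\rangle)/2}$. By the uniform law of large numbers, there is a finite symmetric multiset $\mathcal U$ of unit vectors in $\mathbb R^{d-1}$ such that
$$\frac1{|\mathcal U|}\sum_{u\in\mathcal U}K(u,u')\le\frac2{\Lambda_{d-1}}\quad\text{for every unit }u'.$$
Use contexts $u'\in\mathcal U$ with features $z(u')$ and $0$ from (1). Let $\theta^*=\theta(u)$ with $u$ uniform on $\mathcal U$. Assumption 1 holds because $\beta>0$ and $\beta+s\le B$. Since $\varepsilon\le1$, the upset probability at $z(u')$ is at most $e^2K(u,u')$.

Fix the learner's seed, and consider its run when no upset occurs. The actual run departs from this one with probability at most $2e^2T/\Lambda_{d-1}$.

At context $u$, the parameters $\theta(u)$ and $\theta(-u)$ give logits $-\varepsilon-1$ and $B-1$. So the policy of the upset-free run fails for at least half of $\mathcal U$. If $T\le\Lambda_{d-1}/40$, the failure probability is at least $1/2-e^2/20>1/8$.

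It remains to compare $\Lambda_{d-1}$ with $\Lambda_d$. Write $\Lambda_d=e^{B/2}/F_d(B/2)$, where
$$F_d(x)=\mathbb Ee^{x\omega_1}=\sum_{j\ge0}\frac{(x/2)^{2j}}{j!\,(d/2)_j}$$
and $(\cdot)_j$ is the rising factorial. The series gives $1\le F_d(x)\le e^{x^2/(2d)}$, which is the estimate quoted in Section 4.2. Comparing coefficients and using $F'_{d+1}\le F_{d+1}\le F_d$, we get for $x\ge0$
$$F_{d-1}=F_{d+1}+\frac x{d-1}F_{d+1}'\le(1+x)F_d.$$
Hence $\Lambda_{d-1}\ge\Lambda_d/B$. Theorem 1 supplies the other term. ∎

### D.2 Upper Bound

The next lemma compares two independent draws from a prior, as in analyses of Thompson sampling such as [8].

**Lemma 7.** *Let $U$ be a nonempty finite subset of the unit ball of $\mathbb R^d$. There is a distribution $\mu_U$ on $U$ such that $\mathbb E_{z\sim\mu_U}\sigma(-z^\top\theta)\ge1/(4\Lambda_d)$ whenever $\|\theta\|\le B$ and $\min_{z\in U}z^\top\theta\le0$.*

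*Proof.* By the minimax theorem, it suffices to achieve this value on average against each finitely supported prior on such parameters. To each $\theta$ assign some $z\in U$ with $z^\top\theta\le0$. Let $(z,\theta)$ and $(z',\theta')$ be independent draws from the prior. We show that $\mathbb E\sigma(-z^\top\theta')\ge1/(4\Lambda_d)$.

Put $p=(z+\theta/B)/2$ and $q=(z-\theta/B)/2$. Then $\|p\|\le\|q\|$ and $\|p\|^2+\|q\|^2\le1$. Write $q=\|q\|\omega$ with $\omega$ a unit vector, define $p',q',\omega'$ likewise, and let $\rho=\langle\omega,\omega'\rangle$. Then
$$\frac{z^\top\theta'+z'^\top\theta}{2B}=p^\top p'-q^\top q'\le\|p\|\|p'\|-\rho\|q\|\|q'\|\le\frac{1-\rho}2.$$
The last inequality holds at $\rho=\pm1$, and hence for all $\rho\in[-1,1]$ by linearity.

So one of $z^\top\theta'$ and $z'^\top\theta$ is at most $B(1-\rho)/2$. Since $\sigma(-t)\ge e^{-t}/2$ for $t\ge0$, symmetry gives $2\,\mathbb E\sigma(-z^\top\theta')\ge\frac12\mathbb EK(\omega,\omega')$.

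The kernel $K$ is positive semidefinite, by its power series in the inner product. Its integral in one variable against the uniform measure $\nu_0$ is the constant $1/\Lambda_d$. If $\nu$ is the law of $\omega$, then
$$0\le\iint K\,d(\nu-\nu_0)\,d(\nu-\nu_0)=\mathbb EK(\omega,\omega')-1/\Lambda_d.\qquad∎$$

**Algorithm.** Let $h=\log(8\Lambda_d)$ and $r=\lceil C_0\log(dB/\delta)\rceil$. Start with $V=B^{-2}I$, $g=0$ and an empty list $D$. Each round proceeds as follows.

1. Let $U=\{z\in\mathcal Z:\|z\|_{V^{-1}}>1,\ z^\top g\ge0\}$. Stop if $U$ is empty.
2. Make up to $r$ attempts. In an attempt, query independent draws from $\mu_U$ until an upset occurs or $\lceil8\Lambda_d\rceil$ queries are used. After an upset at $z$, compute $y=\mathrm{Est}(z,h+3,r)$. The attempt succeeds if $y\le h+1$. Stop if no attempt succeeds.
3. Take the first success. If $y\ge-h-1$, append $z$ to $D$ and add $zz^\top$ to $V$. Otherwise make the perceptron update $g\gets g-z$.

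Let $m=C_1d\log B$, and abort if the number of rounds exceeds $m+B^2+1$.

**Analysis.** Suppose the estimates are accurate. The entries of $D$ then have logits in $[-h-2,h+2]$, and $|D|\le m$ by Lemma 9.

Each perceptron update increases $g^\top\theta^*$ by at least $h\ge1$, and it increases $\|g\|^2$ by at most $1$. As in [14], there are at most $B^2$ updates, so the algorithm does not abort.

Suppose that $U$ contains a vector with nonpositive logit. By Lemma 7, each draw gives an upset with probability at least $1/(4\Lambda_d)$. Vectors with logit above $h$ contribute at most $1/(8\Lambda_d)$ to this probability. So an attempt finds an upset at a logit of at most $h$ with probability at least $(1-e^{-2})/2>0.4$. Such an attempt succeeds if its estimate is accurate.

By a union bound, every vector in the final $U$ has positive logit, except with probability
$$(m+B^2+2)(0.6^r+2re^{-r/2})\le\delta/4.$$

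Accept the final $U$. Estimate each entry of $D$ by $\mathrm{Est}(z,h+2,C_0(m+\log(1/\delta)))$, and set $\hat\theta=V^{-1}\sum_zy_zz$. By Lemmas 8(b) and 10, $\|\hat\theta-\theta^*\|_V\le\sqrt2$, except with probability $\delta/4$.

Run the halving loop with $A=V$, $w=2$ and $W=\{z\in\mathcal Z:\|z\|_{V^{-1}}\le1\}$. By Lemma 6, every pair has an accepted orientation, and every accepted vector has logit at least $-\varepsilon/2$. The tournament rule therefore has gap at most $\varepsilon$, with total failure probability at most $\delta$.

The loop costs $O(d(d+\log(1/\delta))/\varepsilon^2)$ queries. Everything before it costs at most
$$C\Lambda_d\big[(m+B^2)r^2+m(m+\log\tfrac1\delta)\big]\le C\Lambda_d(d+B)^2\log^3(dB/\delta).\qquad∎$$

## Appendix E. Some Useful Results

**Lemma 8 (Logit estimates).** *Let $[t]_h$ denote $t$ clipped to $[-h,h]$, and let $\xi=\mathrm{Est}(z,h,k')-[z^\top\theta^*]_h$.*

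*(a) For $t>0$, $\mathbb P(|\xi|\ge t)\le2e^{-k't^2/2}$.*

*Now let $\xi\in\mathbb R^m$ collect the errors of independent calls at fixed vectors, and let $\delta'\le1/2$.*

*(b) With probability at least $1-\delta'$, $\|\xi\|^2\le C(m+\log(1/\delta'))/k'$.*

*(c) Suppose all $m$ logits lie in $[-h+1,h-1]$. For fixed $\alpha$ with $\|\alpha\|\le1$, with probability at least $1-\delta'$,*
$$|\alpha^\top\xi|\le7\sqrt m/k'+C\sqrt{\log(1/\delta')/k'}.$$

*Proof.* Let $x=z^\top\theta^*$ and $x'=[x]_h$. Let $\hat q$ be the mean of the $n=\lceil k'/\dot\sigma(h)\rceil$ labels.

(a) The event $\xi\ge t$ requires $x'+t\le h$, hence $x\le x'$. It also requires $\hat q\ge\sigma(x'+t)$. By Chernoff's bound, its probability is at most
$$e^{-n\,\mathrm{kl}(\sigma(x'+t),\sigma(x'))}\le e^{-n\dot\sigma(h)t^2/2}.$$
Here we used that $\mathrm{kl}$ is a Bregman divergence of $\log(1+e^x)$, whose second derivative is at least $\dot\sigma(h)$ on $[-h,h]$. The other tail is symmetric.

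(b) Integrating (a) gives $\mathbb Ee^{k'\xi_i^2/4}\le3$. Apply Markov's inequality to the product over $i$.

(c) We first bound the bias of one estimate. Let $\zeta=(\hat q-\sigma(x))/\dot\sigma(x)$, so that $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le1/k'$.

If $|\xi_i|<1$, no clipping has occurred, so $\hat q=\sigma(x+\xi_i)$. Taylor's theorem and $|\ddot\sigma(x+t)|\le e^{|t|}\dot\sigma(x)$ give $|\xi_i-\zeta|\le e\xi_i^2/2$. If $|\xi_i|\ge1$, then $|\xi_i-\zeta|\le\xi_i^2+|\xi_i\zeta|$.

In both cases $|\xi_i-\zeta|\le\frac32\xi_i^2+\frac12\zeta^2$. By (a), $\mathbb E\xi_i^2\le4/k'$. Hence $|\mathbb E\xi_i|\le7/k'$, and $|\mathbb E\alpha^\top\xi|\le7\sqrt m/k'$.

By (a), the variables $\xi_i-\mathbb E\xi_i$ have sub-Gaussian norm at most $C/\sqrt{k'}$. Independent centred variables $X_i$ with sub-Gaussian norm at most $K$ satisfy $\mathbb P(|\sum_i\alpha_iX_i|\ge t)\le2e^{-ct^2/(K^2\|\alpha\|^2)}$ [15, Theorem 2.6.3]. This gives the second term. ∎

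**Lemma 9 (Elliptic potential count).** *Let $V_0\succ0$ and $V_i=V_{i-1}+z_iz_i^\top$ for $i\le m$. If $\|z_i\|_{V_0^{-1}}\le\rho$ and $\|z_i\|_{V_{i-1}^{-1}}>\alpha$ for all $i$, then*
$$(1+\alpha^2)^m\le(1+m\rho^2/d)^d.$$
*In particular, $m\le C_1d$ if $(\rho,\alpha)=(1,\eta)$, and $m\le C_1d\log B$ if $(\rho,\alpha)=(B,1)$ with $B\ge3$.*

*Proof.* We have $\det V_m/\det V_0=\prod_i(1+\|z_i\|^2_{V_{i-1}^{-1}})$. The matrix $V_0^{-1/2}V_mV_0^{-1/2}$ has trace at most $d+m\rho^2$. Apply the AM–GM inequality to its eigenvalues. ∎

**Lemma 10 (Ridge regression).** *Let $A\succ0$, $V=A+\sum_iz_iz_i^\top$ and $y_i=z_i^\top\theta^*+\xi_i$. Then $\hat\theta=V^{-1}(A\theta_0+\sum_iy_iz_i)$ satisfies*
$$\|\hat\theta-\theta^*\|_V^2\le\|\theta_0-\theta^*\|_A^2+\|\xi\|^2.$$

*Proof.* The vector $\hat\theta$ minimizes the nonnegative quadratic $G(\theta)=\|\theta-\theta_0\|_A^2+\sum_i(z_i^\top\theta-y_i)^2$. Hence $\|\hat\theta-\theta^*\|_V^2=G(\theta^*)-G(\hat\theta)\le G(\theta^*)$. ∎

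**Lemma 11 (Strongly log-concave measures).** *Let $\mu$ have density proportional to $e^{-n\|u\|^2/2+\psi(u)}$, with $\psi$ smooth and concave. Let $m$ be its mean.*

*(a) For smooth $f\in L^2(\mu)$, $\mathrm{Var}_\mu f\le n^{-1}\mathbb E_\mu\|\nabla f\|^2$.*

*(b) For every $w$, $\mathbb E_\mu e^{\langle w,u-m\rangle}\le e^{\|w\|^2/(2n)}$.*

*(c) If $\chi$ is smooth, concave and $\lambda$-Lipschitz, the measure proportional to $e^\chi\mu$ has mean within $\lambda/n$ of $m$.*

*Proof.* Part (a) is the Brascamp–Lieb variance inequality [16, Theorem 4.1].

For (b), the second derivative of $t\mapsto\log\mathbb E_\mu e^{t\langle w,u-m\rangle}$ is the variance of $\langle w,u\rangle$ under a measure of the same form. By (a), it is at most $\|w\|^2/n$. Integrate twice.

For (c), let $\mu^{(t)}\propto e^{t\chi}\mu$ for $t\in[0,1]$, and let $w$ be a unit vector. By Cauchy–Schwarz and (a),
$$\frac d{dt}\,\mathbb E_{\mu^{(t)}}\langle w,u\rangle=\mathrm{Cov}_{\mu^{(t)}}(\langle w,u\rangle,\chi)\le\lambda/n.$$
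Integrating over $t$ proves the claim. ∎
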